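# Outage Exponents of Distributed Channel Access for Multiple Users Below Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $U$ secondary users (SUs) that share $N$ channels without exchanging information within a slot. Each SU senses $M$ channels and accesses up to $K$ of them. When sensing sets overlap, the channel states become common observations on which the SUs can coordinate. We ask how fast the unserved fraction of demand can then fall with $M$. For independent channels in finitely many classes, error-free sensing and $K\ll M\ll N$, we determine the optimal exponent at every load below capacity. For identical channels with idle probability $\theta$ and load $r=UK/N<\theta$, it equals $\min\{2D(r\|\theta),-\ln(1-\theta)\}$, where $D$ is the binary divergence. Collision-free policies reach exactly $D(r\|\theta)$, so an optimal policy must risk collisions. We also show that independent false alarms of probability $\eta$ create an outage floor that more sensing cannot remove. For identical channels, $K=1$ and no missed detections, its order in $\eta$ is asymptotic to $2\theta/r$ at light load.

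**Keywords:** Multi-user channel sensing and access · Overlapping sensing sets · Outage exponent

## 1 Introduction

In a cognitive radio network, SUs transmit on licensed channels that the primary users leave idle. A central agent that collects all sensing results can assign the idle channels without conflict. Autonomous SUs must each decide from their own results. They lose throughput if they find too few idle channels or choose the same one.

Learning policies for such networks are measured against a genie-aided rule that knows the channel statistics. When each SU senses one channel, this rule puts the SUs on distinct best channels [1,2]. Xu, Zhang, Yan and Wang [3] let each SU sense $M$ channels and access up to $K$. Their distributed genie again separates the SUs, by giving them disjoint sensing sets.

For $M>K$, however, separation need not be optimal. Take $U=M=2$, $K=1$, error-free sensing and idle probabilities $(p,p,p,0)$. Disjoint sets earn at most $3p-p^2$ per slot. If SU $u$ uses channel $u$ when it is idle and otherwise tries channel 3, the reward is $2p+2p^2(1-p)$. This is larger for $1/2<p<1$, although the SUs sometimes collide. It raises the question studied here: *how closely can SUs approach a central agent by sensing $M$ channels each, and should they avoid collisions at all?*

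Several earlier studies let SUs share channels. Lai et al. [4] optimize randomized single-channel sensing and show that, for fixed $N$, its loss decays exponentially in the number of SUs. Banaei [5] analyses randomized sensing followed by ALOHA or carrier sensing. Closest to our setting, Tan and Le [6] show that overlapping channel assignments improve throughput when a contention protocol resolves the conflicts. Cigler and Faltings [7] let users learn to avoid each other from a common external signal. Our model has no contention phase, and the SUs coordinate through the partly shared channel states. We know of no earlier determination of its outage exponent.

We study loads below capacity. The results are as follows.

1. For error-free sensing, finitely many channel classes and $K\ll M\ll N$, we find the exact outage exponent of collision-free policies (Theorem 1) and of all policies (Theorem 2, the main result). In this regime $UM\gg N$, so full-size disjoint sensing sets do not exist.
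2. Under the same assumptions, the second exponent always exceeds the first, and it is exactly twice the first near capacity. At light load it equals the exponent of an SU that has the whole spectrum to itself (Corollary 1).
3. For identical channels, $K=1$, no missed detections and independent false alarms of probability $\eta$, outage in a large network is $\Omega(\eta^{2\kappa})$ for every $M$. Here $\kappa$ is the mean number of idle channels per SU, rounded down. The order $2\kappa$ is asymptotically tight for large $\kappa$ (Theorem 3).

Section 2 gives the model. Sections 3 and 4 treat collision-free and general policies, and Sect. 5 treats sensing errors. Section 6 evaluates the exponents.

## 2 System Model and Problem Formulation

Time is slotted. The $N$ channels form $J$ classes. Class $j$ has $N_j$ channels, each idle with probability $\theta_j\in(0,1)$, and $j(i)$ denotes the class of channel $i$. States are independent across channels and slots. Sensing is error-free until Sect. 5.

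In a slot, SU $u$ simultaneously senses a set $\mathcal M_u$ of $M$ channels. From its own results it chooses a set $\mathcal K_u$ of at most $K$ sensed idle channels to access. An idle channel accessed by exactly one SU yields one unit of reward. Other channels yield nothing.

The sensing sets and access rules may depend on the $\theta_j$ and on a random seed independent of the current states. The seed may contain private randomness, shared randomness and all past observations and acknowledgements. Our converses therefore apply in every slot of any learning policy. Our constructions are deterministic.

A policy is *collision-free* if the sets $\mathcal K_u$ are almost surely disjoint. The *outage* of a policy is
$$P_{\rm out}=1-\frac{\mathbb E[\text{reward in a slot}]}{UK}.$$
An SU *fails* if it earns fewer than $K$ units. Thus
$$\frac1{UK}\sum_u\mathbb P(u\text{ fails})\le P_{\rm out}\le\frac1U\sum_u\mathbb P(u\text{ fails}).\tag{1}$$

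We keep $J$ and the $\theta_j$ fixed and let
$$M\to\infty,\quad \frac KM\to0,\quad \frac MN\to0,\quad \frac{N_j}N\to\pi_j>0,\quad \frac{UK}N\to r\in(0,\bar\theta),\tag{2}$$
where $\bar\theta=\sum_j\pi_j\theta_j$ is the capacity. Let $P^*$ be the infimum of the outage over all policies, and $P^*_{\rm CF}$ the infimum over collision-free policies.

The two frameworks of [3] lie at opposite extremes under (2). A central agent can have every channel sensed, so its outage is $e^{-\Omega(N)}$. If the SUs use disjoint sets, half of them have at most $2N/U=O(K)$ channels. All of these may be busy, so the outage is at least $e^{-O(K)}=e^{-o(M)}$.

*Notation:* Put
$$D_j(p)=D(p\|\theta_j)=p\ln\frac p{\theta_j}+(1-p)\ln\frac{1-p}{1-\theta_j},\qquad \ell_j=D_j(0)=-\ln(1-\theta_j).$$
A *profile* $\nu$ is a probability vector on the classes. The profile of an SU lists the fraction of its sensed channels in each class. For $s\ge0$ define
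$$F_s(\nu)=\min\Big\{\sum_j\nu_jD_j(p_j):\ p\in[0,1]^J,\ \pi\cdot p\le s\Big\}.\tag{3}$$
In particular, $F_0(\nu)=\sum_j\nu_j\ell_j$.

The function $F$ is jointly continuous. Indeed, the $D_j$ are bounded and uniformly continuous. If $p$ is feasible for $s'>s$, then $(s/s')p$ is feasible for $s$, and its $j$th coordinate differs from $p_j$ by at most $(s'-s)/\pi_j$.

The sum in (3) is continuous, linear in $\nu$ and convex in $p$. By the minimax theorem [8], a maximum over $\nu$ and a minimum over $p$ may be exchanged whenever both range over nonempty compact convex sets.

## 3 Collision-Free Sensing and Access for Multiple SUs

For $x\ge0$ let
$$p_j(x)=\min\{p\in[0,\theta_j]:D_j(p)\le x\}.$$
The sum $\pi\cdot p(x)$ falls continuously from $\bar\theta$ to 0, strictly while it is positive. Hence there is a unique $E_0>0$ with
$$\sum_j\pi_j\,p_j(E_0)=r.\tag{4}$$
Since $D_j(p_j)\le x$ implies $p_j\ge p_j(x)$, the minimax theorem gives
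$$E_0=\min_{\pi\cdot p\le r}\max_jD_j(p_j)=\max_\nu F_r(\nu).\tag{5}$$

The natural collision-free policy gives a cluster of SUs the same sensing set and lets them divide its idle channels by rank.

**Algorithm 1. Clustered access, with parameter $0<x<E_0$**

1. Cut class $j$ into $\lfloor N_j/M\rfloor$ disjoint sets of $M$ channels.
2. Assign at most $\lfloor p_j(x)M/K\rfloor$ SUs to each class-$j$ set.
3. The $t$th SU of a set senses that set and accesses its idle channels of ranks $(t-1)K+1,\dots,tK$, as far as they exist.

We need two lemmas, both of which are used again in Sect. 4. The first records the standard method-of-types and change-of-measure estimates [9,10]. For $p\in[0,1]^J$, let $\mathbb Q_p$ be the product law under which class-$j$ channels are idle with probability $p_j$.

**Lemma 1.**

*(a) Fix $\gamma\in(0,1]$, $s\ge0$ and a profile $\nu$ with positive entries. Suppose a set contains $(\gamma\nu_j+o(1))M$ channels of class $j$, and let $\hat p_j$ be the idle fraction among them. Then*
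$$\mathbb P(\pi\cdot\hat p\le s)\le e^{-(\gamma F_s(\nu)-o(1))M}.$$

*(b) Fix $p$ and let $M$ be large enough. If an event $A$ depends only on a set $T$ of at most $2M$ channels and $\mathbb Q_p(A)\ge M^{-5}$, then*
$$\mathbb P(A)\ge\exp\Big(-\sum_{i\in T}D_{j(i)}(p_{j(i)})-2M^{2/3}\Big).$$

*Proof.* (a) Among $m$ class-$j$ channels, a given idle fraction $q$ has probability at most $e^{-mD_j(q)}$. Multiply over the classes and sum over the $O(M^J)$ possible values of $\hat p$.

(b) Let $\Lambda$ be the log-likelihood ratio of $\mathbb Q_p$ to $\mathbb P$ on $T$. Under $\mathbb Q_p$ it is a sum of at most $2M$ independent bounded terms, with mean $\mu=\sum_{i\in T}D_{j(i)}(p_{j(i)})$. By Hoeffding's inequality,
$$\mathbb Q_p(\Lambda>\mu+M^{2/3})\le e^{-\Omega(M^{1/3})}\le M^{-5}/2.$$
Therefore $\mathbb P(A)\ge\mathbb E_{\mathbb Q_p}[e^{-\Lambda}\mathbf 1_A]\ge\frac12M^{-5}e^{-\mu-M^{2/3}}$. ∎

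If $\pi\cdot p<r$, the network is overloaded under $\mathbb Q_p$ and many SUs must fail. Whether a given SU fails may depend on a great many channels. The next lemma shows that one or two sensing sets already witness a failure with polynomially large probability.

**Lemma 2.** *Fix $p$ with $\pi\cdot p<r$, and put $c=\frac12(1-\pi\cdot p/r)$. For large $M$ and every deterministic policy, every set $H$ of at least $(1-c)U$ SUs contains either*

- *an SU $u$ with $\mathbb Q_p(|\mathcal K_u|<K)\ge M^{-5}$, or*
- *two SUs $u\ne v$ with $\mathbb Q_p(\mathcal K_u\cap\mathcal K_v\neq\emptyset)\ge M^{-5}$.*

*Proof.* Suppose that $H$ contains neither. Put $q_{ui}=\mathbb Q_p(i\in\mathcal K_u)$ and $H_i=\{u\in H:q_{ui}\ge M^{-2}\}$. Channel $i$ is accessed only when it is idle. So for $I\subseteq H_i$ with $|I|\le2M^2$, Bonferroni's inequality gives
$$\sum_{u\in I}q_{ui}\le p_{j(i)}+\binom{|I|}2M^{-5}\le p_{j(i)}+\frac2M.\tag{6}$$
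If $|I|=2M^2$, the left side is at least 2, which is impossible for $M\ge3$. Hence $|H_i|<2M^2$, and (6) holds for $I=H_i$.

Each $u\in H$ has $\sum_iq_{ui}\ge K(1-M^{-5})$. At most $M$ terms are nonzero, so the terms below $M^{-2}$ total at most $1/M$. Summing (6) over the channels gives
$$|H|\,K\,(1-2/M)\le\sum_jN_jp_j+2N/M.$$
By (2), $|H|/U\le\pi\cdot p/r+o(1)=1-2c+o(1)$, a contradiction. ∎

**Theorem 1.** *Under (2) with error-free sensing, $P^*_{\rm CF}=e^{-(E_0+o(1))M}$.*

*Proof.* Let $0<x<E_0$. Algorithm 1 has room for $(\pi\cdot p(x)-o(1))N/K$ SUs, which exceeds $U$ for large $M$. It uses only classes with $p_j(x)>0$, and for these $D_j(p_j(x))=x$. An SU fails only if its set has fewer than $p_j(x)M$ idle channels. By the Chernoff bound, this has probability at most $e^{-xM}$.

Now let $x>E_0$ and $p=p(x)$, so that $\pi\cdot p<r$. Take a collision-free policy and condition on its seed. Every state vector has positive probability, so no state vector causes a collision. By Lemma 2, more than $cU$ SUs satisfy $\mathbb Q_p(|\mathcal K_u|<K)\ge M^{-5}$. Lemma 1(b) and (1) give
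$$P_{\rm out}\ge(c/K)\,e^{-xM-2M^{2/3}}.$$
Letting $x\to E_0$ from both sides completes the proof. ∎

## 4 General Distributed Sensing and Access for Multiple SUs

Once collisions are allowed, the second case of Lemma 2 can occur, and it involves two sensing sets. We show that the exponent becomes
$$E=\max_\nu\ \min\{\,2F_r(\nu),\ F_0(\nu)\,\}.\tag{7}$$

### 4.1 Access with a Ranked Reserve

SUs that find too few channels should try a shared reserve, where they are harmed only if other SUs need it in the same slot. Shared overflow areas are familiar from hashing [11]. The difficulty here is the sensing budget. To find an idle channel in a fixed reserve with exponential reliability, an SU must spend a constant fraction of its $M$ observations there. Those observations are then lost to its regular allocation.

We avoid this cost in two steps. First, the reserve is defined by rank: it consists of the first few *idle* channels of every block. Every sensed channel can then serve either purpose. Second, the remaining idle channels of a block are dealt out among many groups of SUs. Any two groups share at most one block, in the spirit of the small-intersection set systems of [12]. Their shortages are therefore nearly independent.

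Fix positive integers $a_1,\dots,a_J$ and $k\ge2$. Define
$$Z=\sum_ja_j\pi_j,\quad \nu_j=\frac{a_j\pi_j}Z,\quad L_j=a_jk^2,\quad m_j=\Big\lfloor\frac{\nu_jM}k\Big\rfloor,\quad w=\frac M{Zk^2}.$$
Profiles $\nu$ of this form are dense in the simplex, and
$$\pi_jw-O(1)\le km_j/L_j\le\pi_jw.\tag{8}$$

A *module* is a copy of the grid $\prod_j\{1,\dots,L_j\}^k$, which has $k$ coordinate directions for each class. Its $V=\prod_jL_j^k$ points are called *groups*. Each axis-parallel line in a class-$j$ direction receives its own *block* of $m_j$ class-$j$ channels. A group senses the blocks of the $Jk$ lines through it, which contain at most $M$ channels in total. Thus a class-$j$ block is sensed by $L_j$ groups, and two groups share at most one block.

A module uses $Vkm_j/L_j\le\pi_jwV$ channels of class $j$. Since $M/N\to0$, we can form
$$b=\min_j\Big\lfloor \frac{N_j}{\pi_jwV}\Big\rfloor=(1+o(1))\frac N{wV}$$
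modules on disjoint channels. Spread the SUs evenly over the $bV$ groups. Since $K/M\to0$, each group needs at most
$$n=K\lceil U/(bV)\rceil=(r+o(1))w\tag{9}$$
channels.

**Algorithm 2. Ranked-reserve access, for the $t$th SU of group $g$**

1. Sense all blocks of $g$.
2. In each block, mark the first $n$ idle channels as *reserve*. If there are fewer than $n$, mark all idle channels.
3. Deal the other idle channels of each block cyclically to the groups on its line, in a fixed order.
4. If at least $n$ channels are dealt to $g$ in total, list these channels by index. Otherwise call $g$ *deficient*, and list instead the reserve channels of all its blocks.
5. Access entries $(t-1)K+1,\dots,tK$ of the list, as far as they exist.

**Lemma 3.** *Let $s=r+(J+1)/k$. Algorithm 2 satisfies*
$$P_{\rm out}\le e^{-(F_{1/k^2}(\nu)-o(1))M}+e^{-((2-1/k)F_s(\nu)-o(1))M}.$$

*Proof.* All SUs that sense a block agree on its reserve and on the dealing. A dealt channel is therefore accessed by at most one SU, and SUs of the same group never collide. If $g$ senses at least $n$ idle channels, its blocks contain at least $n$ reserve channels. Hence an SU of $g$ can fail only if

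- (i) $g$ senses fewer than $n$ idle channels, or
- (ii) $g$ and some other group sharing a block with it are both deficient.

Let $\hat p_j$ be the idle fraction among the $km_j$ class-$j$ channels of $g$. By (8) and $L_j\ge k^2$, the group senses at least $k^2w\,\pi\cdot\hat p-O(1)$ idle channels. By (9) and $r<1$, event (i) implies $\pi\cdot\hat p\le1/k^2$ for large $M$. Lemma 1(a) gives the first term.

A class-$j$ block with $Y$ idle channels deals at least $(Y-n)/L_j-1$ of them to $g$. So $g$ receives at least
$$\sum_j\Big(\frac{km_j\hat p_j-kn}{L_j}-k\Big)\ge w\,\pi\cdot\hat p-\frac{Jn}k-O(1)$$
channels. By (9) and $r<1$, for large $M$,
$$g\text{ is deficient}\ \Longrightarrow\ \pi\cdot\hat p\le r+J/k.\tag{10}$$

Let $g'\neq g$ share a block with $g$. From the blocks of $g'$, delete the shared block and one block of every other class. Let $\tilde p_j$ be the idle fraction in its remaining $k-1$ class-$j$ blocks. This exceeds the idle fraction in all $k$ blocks by at most $1/k$. By (10), deficiency of $g'$ implies $\pi\cdot\tilde p\le s$.

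The vectors $\hat p$ and $\tilde p$ depend on disjoint sets of channels, so they are independent. Applying Lemma 1(a) with $\gamma=1$ and with $\gamma=1-1/k$ gives
$$\mathbb P(g\text{ and }g'\text{ are deficient})\le e^{-((2-1/k)F_s(\nu)-o(1))M}.$$
There are fewer than $V$ choices of $g'$, and $V$ does not depend on $M$. A union bound and (1) finish the proof. ∎

### 4.2 Optimality

The converse must allow different SUs to use different profiles. We therefore choose one overloaded law that works against every profile a reliable SU could have.

**Lemma 4.** *For every $x>E$ there is $c>0$ such that, for large $M$, every policy has*
$$P_{\rm out}\ge(c/K)\,e^{-xM-2M^{2/3}}.$$

*Proof.* The set $\mathcal C=\{\nu:F_0(\nu)\ge x\}$ is compact and convex, because $F_0$ is linear. We claim that some $p$ satisfies
$$\pi\cdot p<r\qquad\text{and}\qquad\sum_j\nu_jD_j(p_j)\le x/2\quad\text{for all }\nu\in\mathcal C.\tag{11}$$
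If $\mathcal C$ is empty, take $p=0$. Otherwise, (7) gives $F_r(\nu)\le E/2$ on $\mathcal C$. By the minimax theorem, a single $p$ with $\pi\cdot p\le r$ has $\sum_j\nu_jD_j(p_j)\le E/2$ throughout $\mathcal C$. Multiplying $p$ by a number slightly below 1 gives (11).

Take $c$ from Lemma 2 for this $p$, and condition on the seed. Let $H$ be the set of SUs whose failure probability is below $e^{-xM-2M^{2/3}}$. An SU with profile $\nu$ finds all its channels busy with probability $e^{-MF_0(\nu)}$. So every SU in $H$ has its profile in $\mathcal C$.

Suppose $|H|\ge(1-c)U$. Lemma 2 gives an event of $\mathbb Q_p$-probability at least $M^{-5}$ on which a fixed SU $u\in H$ fails. This event depends only on the sensing sets of one or two SUs in $H$. By (11), the divergences of those channels sum to at most $xM$. Lemma 1(b) then contradicts $u\in H$.

Hence more than $cU$ SUs lie outside $H$. Apply (1) and average over the seed. ∎

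**Theorem 2.** *Under (2) with error-free sensing, $P^*=e^{-(E+o(1))M}$, with $E$ given by (7). For identical channels with idle probability $\theta$,*
$$E=\min\{\,2D(r\|\theta),\ -\ln(1-\theta)\,\},\qquad\text{whereas}\qquad E_0=D(r\|\theta).$$

*Proof.* In Lemma 3, let first $M\to\infty$ and then $k\to\infty$. By continuity of $F$,
$$\liminf\ -\tfrac1M\ln P^*\ge\min\{F_0(\nu),2F_r(\nu)\}$$
for a dense set of profiles, and hence for all profiles. Lemma 4 gives the matching upper bound. For $J=1$ we have $F_r=D(r\|\theta)$ and $F_0=-\ln(1-\theta)$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) $E_0<E\le2E_0$.*

*(b) $E=2E_0$ whenever $2E_0\le\min_j\ell_j$. This holds for all $r$ close enough to $\bar\theta$.*

*(c) $E=\max_j\ell_j$ for all small enough $r$.*

*(d) Against the centralized genie, every distributed learning policy has regret at least $t\,UK\,e^{-(E+o(1))M}$ after $t$ slots.*

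*Proof.* Let $\nu$ maximize $F_r$, so that $F_r(\nu)=E_0>0$. Each $D_j$ is strictly decreasing near 0, so $F_0(\nu)>E_0$. Together with (5) and (7), this proves (a). Part (b) follows from $F_0(\nu)\ge\min_j\ell_j$ and from $E_0\to0$ as $r\to\bar\theta$.

For (c), note that $E\le\max_j\ell_j$ always. The profile concentrated on a best class has $F_r\to F_0=\max_j\ell_j$ as $r\to0$, so it attains this bound for small $r$.

For (d), apply Lemma 4 in each slot and subtract the centralized outage $e^{-\Omega(N)}$, which is negligible because $M/N\to0$. ∎

The value in (c) is the exponent of a lone SU that senses $M$ best channels. At light load, the other SUs therefore cost nothing in the exponent.

*Remark (distinct idle probabilities).* Suppose the class-$j$ channels have arbitrary idle probabilities in $[\theta_j,\theta_j+\varepsilon]\subset[a,1-a]$. The optimal outage is non-increasing in each idle probability, since the SUs can use the seed to discard idle channels jointly. Replacing $\theta_j$ by $\theta_j+\varepsilon$ changes $D_j$ by at most $\varepsilon/a$. Thus all limit points of $-M^{-1}\ln P^*$ lie in $[E,E+2\varepsilon/a]$, however many classes are used.

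## 5 Distributed Access with Imperfect Sensing

As in [3], let $P_f$ be the probability that an idle channel is sensed busy, and $P_d$ the probability that a busy channel is sensed busy. Errors are independent across channels and slots, and independent of the seed.

### 5.1 Common or Rare Errors

**Corollary 2.** *Assume (2).*

*(a) Suppose $P_d=1$, $P_f$ is fixed, $r<(1-P_f)\bar\theta$, and all SUs that sense a channel obtain the same result. Then Theorems 1 and 2 hold with $\theta_j$ replaced by $(1-P_f)\theta_j$.*

*(b) Suppose errors are independent across SUs and $P_f\le1-P_d=e^{-\beta M}$ for a fixed $\beta>0$. Then $P^*=e^{-(\min\{E,\beta\}+o(1))M}$.*

*Proof.* (a) Treat the common sensing results as the channel states.

(b) A module of Algorithm 2 takes $O(M^2)$ sensing results. Errors therefore add at most $O(M^2)e^{-\beta M}$ to its outage.

Conversely, SUs with error-free sensing can simulate the errors and omit transmissions on busy channels. This leaves the reward unchanged, so the exponent is at most $E$. Also, given the seed and an SU's results, any class-$j$ channel that it accesses is busy with probability at least $(1-\theta_j)e^{-\beta M}$. So the exponent is at most $\beta$. ∎

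### 5.2 Independent False Alarms ($K=1$)

In this subsection the channels are identical with idle probability $\theta$, $K=1$ and $P_d=1$. False alarms are independent across SUs and have probability $\eta\in(0,1)$. In place of (2), assume only that $N\to\infty$ and $U/N\to r\in(0,\theta)$. Put $\kappa=\lfloor\theta/r\rfloor$.

**Lemma 5.** *There is $c=c(\theta,r)>0$ such that, for large $N$, every policy with any $M\le N$ has $P_{\rm out}\ge c\,\eta^{2\kappa}$.*

*Proof.* Choose $\delta>0$ with $\theta/r<(1-2\delta)(\kappa+1)$. For large $N$, with probability at least $1/2$, at most $(1-2\delta)(\kappa+1)U$ channels are idle. Condition on such a state and on the seed. The SUs now decide independently, and they access only idle channels.

Let $\mu_{ui}$ be the probability that $u$ accesses $i$, and put
$$\tau=\frac{\delta\eta^\kappa}{8(\kappa+1)}.$$
Call $i$ *heavy* for $u$ if $\mu_{ui}\ge\tau$, and *light* otherwise. At most $(1-2\delta)U$ SUs can each have $\kappa+1$ heavy channels that are heavy for nobody else. So one of two cases occurs.

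*Case 1: at least $\delta U$ SUs have a heavy channel that is also heavy for another SU.* Each of them collides with probability at least $\tau^2$.

*Case 2: at least $\delta U$ SUs have at most $\kappa$ heavy channels.* Each of them senses all its heavy channels as busy with probability at least $\eta^\kappa$. It then stays silent or uses a light channel. Let $\sigma_i=\sum_{u:\mu_{ui}<\tau}\mu_{ui}$. Either the expected number of silent SUs is at least $\delta\eta^\kappa U/2$, or $\sum_i\sigma_i\ge\delta\eta^\kappa U/2$.

In the latter event, channels with $\sigma_i<2\tau$ contribute at most $2\tau(\kappa+1)U=\delta\eta^\kappa U/4$ to the sum. On every other channel, a light transmission faces competitors whose access probabilities total at least $\tau$. It therefore collides with probability at least $1-e^{-\tau}\ge\tau/2$. The expected number of failures is then at least $\delta\eta^\kappa\tau U/8$.

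In every case the conditional outage is at least $\delta\tau^2$. Hence $P_{\rm out}\ge\delta\tau^2/2$. ∎

To approach this bound, we let SUs fall back on a pool whose addresses tolerate errors. For large $\kappa$ put
$$h=\kappa-\lceil3\sqrt{\kappa\ln\kappa}\,\rceil,\qquad m=\lfloor1/r\rfloor-2.$$
Divide the SUs into ordered clusters of size $n$, padding the last with dummy SUs. Give each SU $m$ private channels and each cluster a pool of $n$ channels. This is possible for fixed $n$ and large $N$, because $(m+1)r<1$. Let $Y_u$ be the number of idle private channels of $u$, and let $d_u=\max\{h-Y_u,0\}$ be its *deficit*.

**Algorithm 3. Access under false alarms, for SU $u$**

1. Sense all $M=(m+1)n$ channels of the cluster.
2. If one of the private channels of $u$ is sensed idle, access it and stop.
3. Otherwise compute the sensed deficits $\hat d_v$ in the cluster. Put $\hat A_u=\sum_{v<u}\hat d_v$ and $\hat B_u=\sum_{v>u}\hat d_v$.
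4. Put $z_u=3h\hat A_u+(\hat B_u\bmod3h)$. Access the sensed idle pool channel of rank $2hz_u+1$, if it exists.

**Lemma 6.** *If the SUs of a cluster make fewer than $2h$ false alarms in total, no two of them collide.*

*Proof.* Suppose that $u<v$ collide, necessarily in the pool. Among the truly idle pool channels, the one chosen by $u$ has rank in $[2hz_u+1,\,2hz_u+2h]$, and similarly for $v$. Hence $z_u=z_v$. This means that $\hat A_u=\hat A_v$ and $\hat B_u\equiv\hat B_v\pmod{3h}$.

Let $\alpha_u$ and $\beta_u$ be the amounts by which $\hat A_u$ and $\hat B_u$ exceed their error-free values. They are nonnegative. They are at most the numbers of false alarms that $u$ makes on the private channels of earlier and later SUs, respectively. Define $\alpha_v,\beta_v$ likewise, and let $G=\sum_{u<t<v}d_t$.

The equality $\hat A_u=\hat A_v$ gives $\alpha_u=d_u+G+\alpha_v\ge d_u+G$. Moreover,
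$$\hat B_u-\hat B_v=d_v+G+\beta_u-\beta_v.$$
This difference exceeds $-2h$ and is at most $h+\alpha_u+\beta_u<3h$. Being a multiple of $3h$, it is zero. Thus $\beta_v\ge d_v$.

Both SUs also sensed all their own idle private channels as busy. Together they made at least $(Y_u+d_u)+(Y_v+d_v)\ge2h$ false alarms, a contradiction. ∎

**Theorem 3.** *In the setting of this subsection, let $P_\infty(\eta)$ be the lower limit, as $N\to\infty$, of the optimal outage with $M$ unrestricted. Then $P_\infty(\eta)\ge c(\theta,r)\,\eta^{2\kappa}$. If $\kappa$ exceeds a constant depending only on $\theta$, then also*
$$P_\infty(\eta)\le\eta^{\,2\kappa-2\lceil3\sqrt{\kappa\ln\kappa}\,\rceil-o(1)}\qquad(\eta\to0),$$
*and this bound is attained with $M=O(\ln(1/\eta))$.*

*Proof.* The lower bound is Lemma 5. For the upper bound, use Algorithm 3 and let $W=\sum_ud_u$ in a cluster. With fewer than $2h$ false alarms, $z_u+1\le3h(W+2h+1)$. By Lemma 6, no SU then fails, provided that the pool has at least $6h^2(W+2h+1)$ idle channels.

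The variable $Y_u$ is binomial with mean $m\theta\in[\kappa-3,\kappa+1]$. The Chernoff bound gives
$$\mathbb E[d_u]\le h\exp\Big(-\frac{(m\theta-h)^2}{2m\theta}\Big)\le\kappa^{-7/2+o(1)}\qquad(\kappa\to\infty).$$
So $6h^2\,\mathbb E[d_u]<\theta/2$ for large $\kappa$. The $d_u$ are independent and bounded, and the pool has $\theta n$ idle channels on average. By Hoeffding's inequality, the pool is too small with probability at most $e^{-c'n}$ for large $n$, where $c'=c'(\theta,r)>0$.

A cluster takes $nM$ sensing results. Therefore
$$P_{\rm out}\le e^{-c'n}+(nM\eta)^{2h}.$$
Taking $n=\lceil(2h/c')\ln(1/\eta)\rceil$ gives $P_{\rm out}\le\eta^{2h-o(1)}$. ∎

## 6 Numerical Results

Table 1 evaluates the formulas of Theorems 1 and 2 for identical channels with $\theta=1/2$.

**Table 1.** Outage exponents in nats per sensed channel.

| Load $r$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|
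| Collision-free, $E_0$ | 0.495 | 0.368 | 0.193 | 0.082 | 0.020 |
| Optimal, $E$ | 0.693 | 0.693 | 0.385 | 0.165 | 0.040 |

The two branches of $E$ meet at $r\approx0.110$, which is 22% of capacity. Below this load, the optimal exponent is that of a lone SU. Above it, a collision-free policy needs asymptotically twice as many sensed channels for the same outage. These values are limits. The constants in Algorithm 2 are large, and we make no claim about the gain at small $M$.

## 7 Conclusion

For error-free sensing, finitely many channel classes and $K\ll M\ll N$, we determined the outage exponent of distributed access at every load below capacity. Collision-free policies never attain it. It is attained by making a failure require either an almost entirely busy sensing set or two nearly independent shortages. With independent false alarms, identical channels, $K=1$ and no missed detections, the outage has a floor, whose order we found asymptotically at light load. The exact order of this floor at each load, and the exponent when $K$ is proportional to $M$, are left open.

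## References

1. Anandkumar, A., Michael, N., Tang, A.K., Swami, A.: Distributed algorithms for learning and cognitive medium access with logarithmic regret. IEEE J. Sel. Areas Commun. **29**(4), 731–745 (2011)
2. Liu, K., Zhao, Q.: Distributed learning in multi-armed bandit with multiple players. IEEE Trans. Signal Process. **58**, 5667–5681 (2010)
3. Xu, Z., Zhang, Z., Yan, Y., Wang, S.: Channel exploration and exploitation with imperfect spectrum sensing for multiple users. In: IoTaaS 2019. LNICST, vol. 316, pp. 261–277. Springer (2020)
4. Lai, L., El Gamal, H., Jiang, H., Poor, H.V.: Cognitive medium access: exploration, exploitation and competition. arXiv:0710.1385
5. Banaei, A.: On randomized sensing and access schemes in wireless ad-hoc cognitive networks. arXiv:1302.1913
6. Tan, L.T., Le, L.B.: Channel assignment with access contention resolution for cognitive radio networks. arXiv:1404.1674
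7. Cigler, L., Faltings, B.: Decentralized anti-coordination through multi-agent learning. arXiv:1402.0583
8. Sion, M.: On general minimax theorems. Pacific J. Math. **8**(1), 171–176 (1958)
9. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn., Chap. 11. Wiley (2006)
10. Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. **6**(1), 4–22 (1985)
11. Kirsch, A., Mitzenmacher, M., Wieder, U.: More robust hashing: cuckoo hashing with a stash. SIAM J. Comput. **39**(4), 1543–1561 (2009)
12. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory **10**(4), 363–377 (1964)
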